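# A Short Proof of First-Order Optimality for Causal Change Point Detection by Adaptive Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Zhang (2025) showed that two adaptive intervention methods, Multi-AI and Max-AI, detect a changed edge of a linear Gaussian causal model with first-order optimal delay. We give one short, self-contained proof for both methods. The lower bound comes from Jensen's inequality, summed over all change points. The upper bound comes from the strong law of large numbers and Markov's inequality. The proof needs no overshoot bound, no Wishart moments and no imported theorem on change detection, and it adds no rate condition on the window or the exploration.

## 1. Introduction

In sequential change point detection, the law of a data stream $X^1,X^2,\ldots\in\mathbb R^p$ switches at an unknown time $\tau$. The observer wants to raise an alarm soon after $\tau$ while keeping the mean time to a false alarm above a level $\gamma$.

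Xu and Zhang (2025) study the case in which a causal graph generates the data, one edge $j\to k$ changes, and the observer may intervene on one node at each time. They choose the intervention values so that intervening on $j$ gives the largest Kullback–Leibler (KL) divergence $I$. Their main result (Theorems 2 and 3 there) is that Multi-AI and Max-AI, which know neither the edge nor the size of the change, have worst-case delay $(1+o(1))\log\gamma/I$, and that no method does better.

Their proof uses two propositions, eight lemmas and two imported results: the information bound of Lai (1998) and a first-passage bound for dependent increments from Veeravalli et al. (2024). Ours uses one proposition, two lemmas and textbook probability. There are three simplifications.

- **Lower bound.** We discount the delay exponentially and sum over the change point. This gives delay at least $\log(\epsilon\gamma)/(I+\epsilon)$ for every $\epsilon>0$, with no choice of a favorable time block and no concentration of the likelihood ratio.
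- **Upper bound.** Whatever the past, a stretch of slightly more than $\log\gamma/I$ post-change steps triggers the alarm with probability tending to one. Neither the overshoot nor a reduction to $\tau=1$ enters. Estimation requires only the strong law.
- **One argument for both methods.** The centralized variables are the residuals of the structural equations, which makes the divergences immediate. The two methods are then a single method applied to two partitions of the nodes.

Section 2 discusses earlier work. Sections 3–5 describe the model, the interventions and the methods. Section 6 states the theorems and compares them with the printed ones, and Section 7 concludes. Appendices A–C contain the whole proof. Appendix D concerns only the definition of the estimates.

## 2. Literature Review

**Lower bounds on the delay** go back to Lorden (1971). Lai (1998) selects a time block in which a false alarm is unlikely and truncates the likelihood ratio there. Veeravalli et al. (2024) and Xu and Zhang (2025) invoke his theorem, and Ram and Ramdas (2026) follow the same scheme. Under constraints on false alarm probabilities, Gopalan et al. (2021) and Cao (2026) work instead with the KL divergence of the stopped experiment. Our argument combines Wald's (1947) use of Jensen's inequality with summation over change points, a device familiar from Moustakides (1986) and Pollak and Tartakovsky (2009). The discount factor lets these two ideas work together under the run length constraint alone.

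**Window-limited CUSUM** is due to Xie et al. (2023). Veeravalli et al. (2024) added the action rule of Chernoff (1959) for finite parameter sets, and theirs is the closest proof before Xu and Zhang's. These analyses bound an overshoot, as does the recent one of Halme et al. (2026). Huang et al. (2026) and Liu et al. (2026) analyze other procedures, based on upper confidence bounds. We use the older method of repeated trials (Lai, 1998; Liang et al., 2023). Our false alarm bound is the usual Shiryaev–Roberts argument, also used by Xu and Zhang.

**Estimation from adaptively collected data** needs care because the sample size depends on the observations. In particular, the sample covariance need not have the Wishart law used in the original proof. We rely on optional skipping (Doob, 1936), known in bandit theory as the reward-stack model (Lattimore and Szepesvári, 2020).

## 3. Problem Formulation for Causal Change Point Detection

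### 3.1 Notations

Let $[p]=\{1,\ldots,p\}$ and $\mathcal A=\{0\}\cup[p]$. We write $\phi$ for the standard normal density in any dimension, $D(\cdot\|\cdot)$ for KL divergence, and $x\sim y$ for $x/y\to1$. Inequalities between conditional expectations hold almost surely.

### 3.2 Linear Causal Model

At time $t$ the observer takes an action $a_t\in\mathcal A$. Action $a\ne0$ sets $X^t_a=c_a$, and action $0$ is no intervention. The remaining nodes satisfy
$$X^t_l=[\mathbf A^t]_lX^t+U^t_l,\qquad l\in[p]\setminus\{a_t\}.$$
Here $[\mathbf A^t]_l$ is row $l$ of the weight matrix of a directed acyclic graph, and the $U^t_l$ are independent $N(\mu_l,\sigma_l^2)$ variables with $\sigma_l>0$.

### 3.3 Change Point Setting

We have $\mathbf A^t=\mathbf A$ for $t<\tau$ and $\mathbf A^t=\tilde{\mathbf A}$ for $t\ge\tau$. The pre-change parameters are known, and $anc(j)$ denotes the pre-change ancestors of $j$.

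**Assumption 1 (Post-change condition).** The matrix $\tilde{\mathbf A}$ is acyclic and is obtained by adding $\Delta$ to entry $(k,j)$ of $\mathbf A$, where $0<\Delta_{\min}\le|\Delta|\le\Delta_{\max}$.

The triple $(\Delta,k,j)$ is unknown to the observer and fixed throughout. We write $\mathbb P_\tau,\mathbb E_\tau$ when the change is at $\tau$, and $\mathbb P_\infty,\mathbb E_\infty$ when there is none.

## 4. Intervention Policy Design

### 4.1 Centralization

Let $Y^t$ be the vector of standardized residuals
$$Y^t_l=\frac{X^t_l-[\mathbf A]_lX^t-\mu_l}{\sigma_l},\qquad l\in[p]\setminus\{a_t\}.\tag{1}$$
This is Xu and Zhang's centralization, because the pre-change mean $m$ of $X^t$ satisfies $m_l-[\mathbf A]_lm=\mu_l$ at these nodes and agrees with $X^t$ at the intervened node. Given the action, $Y^t$ determines $X^t$.

Before the change, $Y^t$ has density $\phi$. Let $f_a$ be its post-change density under action $a$, and let $f_a[B]$ be the marginal on the coordinates $B\setminus\{a\}$. Put
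$$I_a=D(f_a\|\phi),\qquad I_a[B]=D(f_a[B]\|\phi),\qquad I=\max_{a\in\mathcal A}I_a.$$
A density on no coordinates is taken to be $1$.

### 4.2 Intervention Values

Let $v_{a,i}$ be the pre-change second moment of $X_i^t$ under action $a$, and fix $\delta>0$. Algorithm 1 of Xu and Zhang (see Section 6.3) sets, in topological order,
$$c_i^2=\max_{a\in anc(i)\cup\{0\}}v_{a,i}+\frac{2\delta}{\Delta_{\min}^2}\max_{l\notin anc(i)\cup\{i\}}\sigma_l^2,\tag{2}$$
where an empty maximum is $0$.

**Proposition 1.** *Under Assumption 1 and (2), every $f_a$ is a nondegenerate Gaussian density, and*
$$I=I_j=I_j[B]=\frac{\Delta^2c_j^2}{2\sigma_k^2}\quad\text{for all }B\ni k,$$
$$I_a[B]\le I_a\le I-\delta\quad\text{for all }a\ne j\text{ and all }B.$$

*Proof.* See Appendix A.

## 5. Change Point Detection with Adaptive Intervention

Fix a partition $\mathcal P$ of $[p]$. **Multi-AI** is the case $\mathcal P=\{[p]\}$, and **Max-AI** is the case $\mathcal P=\{\{1\},\ldots,\{p\}\}$.

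### 5.1 Estimates

Fix a window length $w$. At time $t>w$, each $f_a[B]$ with $B\in\mathcal P$ is estimated by a Gaussian density $\hat f_{t,a}[B]$ computed from times $t-w,\ldots,t-1$. Xu and Zhang's analysis (their Appendices C and D) uses maximum likelihood over a large bounded parameter set with determinants bounded away from zero. We need only two properties of such an estimate.

Let $\theta$ list the means and covariances of all the $f_a$. Let $\hat\theta_t$ list the corresponding sample means and covariances in the window. We use the maximum norm, and set $\|\hat\theta_t-\theta\|=\infty$ if some action does not occur in the window.

- **(E1)** The mean, covariance and inverse covariance of each $\hat f_{t,a}[B]$ are bounded by a fixed constant.
- **(E2)** When $\hat\theta_t$ lies in a fixed neighborhood of $\theta$, each $\hat f_{t,a}[B]$ has the corresponding sample mean and covariance.

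Property (E1) is the restriction itself. Property (E2) holds because the true parameters are interior to the restricted set.

### 5.2 Statistic and Policy

For $B\in\mathcal P$ and $t>w$, define
$$\Lambda_t[B]=\log\frac{\hat f_{t,a_t}[B]}{\phi}\big(Y^t_{B\setminus\{a_t\}}\big),\qquad W_t[B]=\max\{W_{t-1}[B],0\}+\Lambda_t[B],$$
with $W_w[B]=0$. The alarm time is
$$T_b=\inf\Big\{t>w:\max_{B\in\mathcal P}W_t[B]>b\Big\}.$$

Fix $\eta\in(0,1]$ and let $q<w$. The exploration times form a deterministic set $\mathscr N$ with between $q^\eta$ and $q$ elements among any $w$ consecutive times after $w$. Let $V^1,V^2,\ldots$ be i.i.d. uniform on $\mathcal A$ and independent of the exogenous variables. The policy $\pi^{\mathcal P}$ is as follows.

1. If $t\le w$ or $t\in\mathscr N$, take $a_t=V^t$.
2. Otherwise, take an action $a$ that maximizes the *score* $\max_{B\in\mathcal P}D(\hat f_{t,a}[B]\|\phi)$.

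In the analysis, the policy and the statistics keep running after the alarm.

## 6. Theoretical Analysis

### 6.1 General Lower Bound

Let $\mathcal F_t=\sigma(Y^1,\ldots,Y^t,V^1,\ldots,V^{t+1})$. A *detection method* $(\pi,T)$ consists of $\mathcal F_{t-1}$-measurable actions $a_t$ and a stopping time $T$. Given $\mathcal F_{t-1}$, the density of $Y^t$ is $\phi$ for $t<\tau$ and $f_{a_t}$ for $t\ge\tau$. The false alarm class and the worst-case delay are
$$\mathcal C_\gamma=\{(\pi,T):\mathbb E_\infty T\ge\gamma\},\qquad 
\mathcal J(\pi,T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau\big[(T-\tau+1)^+\mid\mathcal F_{\tau-1}\big].$$

**Theorem 1.** *For every $(\pi,T)\in\mathcal C_\gamma$ and every $\epsilon>0$,*
$$\mathcal J(\pi,T)\ge\frac{\log(\epsilon\gamma)}{I+\epsilon}.$$
*In particular, $\inf_{\mathcal C_\gamma}\mathcal J\ge(1-o(1))\log\gamma/I$ as $\gamma\to\infty$.*

*Proof.* See Appendix B.

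### 6.2 First-order Optimality of Multi-AI and Max-AI

The first lemma calibrates the threshold.

**Lemma 1.** *$\mathbb E_\infty T_b\ge e^b/|\mathcal P|$.*

*Proof.* See Appendix C.1.

Thus Multi-AI with $b=\log\gamma$ and Max-AI with $b=\log\gamma+\log p$ belong to $\mathcal C_\gamma$.

For the delay, only the group containing $k$ matters. Call it $B_k$, and for $t\ge\tau$ put
$$\Lambda_t=\Lambda_t[B_k],\qquad d_t=\mathbb E_\tau[\Lambda_t\mid\mathcal F_{t-1}].$$
The second lemma says that this drift is close to $I$, whatever happened before the window.

**Lemma 2.** *There are a constant $C$ and numbers $\kappa_q\to0$ as $q\to\infty$, none depending on $\tau$, $t$ or $w$, such that for all $t\ge\tau+2w$,*
$$\mathbb E_\tau[\Lambda_t^2\mid\mathcal F_{t-w-1}]\le C^2,\tag{3}$$
$$\mathbb E_\tau\big[\,|d_t-I|\mid\mathcal F_{t-w-1}\big]\le\kappa_q\quad\text{if }t\notin\mathscr N.\tag{4}$$

*Proof.* See Appendix C.2.

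**Theorem 2.** *Let Assumption 1 hold, let the intervention values be given by (2), and let $\mathcal P$ be any partition. If $q,w,\gamma\to\infty$ with $q=o(w)$, $w=o(\log\gamma)$ and $b\sim\log\gamma$, then*
$$\mathcal J(\pi^{\mathcal P},T_b)\ \sim\ \inf_{(\pi,T)\in\mathcal C_\gamma}\mathcal J(\pi,T)\ \sim\ \frac{\log\gamma}{I_j}.$$

*Proof.* See Appendix C.3.

The two extreme partitions give Theorems 2 and 3 of Xu and Zhang, with either threshold $\log\gamma$ or $\log\gamma+\log p$.

**Remark 1.** For Multi-AI, the proof uses only that the $f_a$ are nondegenerate Gaussian and that $I=\max_aI_a>0$. With $I$ in place of $I_j$, Theorem 2 for Multi-AI therefore also covers arbitrary intervention values, several changed edges, and changes in the exogenous means or variances.

### 6.3 Discussion of the Printed Statement

Four details of the original setting need interpretation.

**Intervention values.** The printed Algorithm 1 sums over $anc(j)$, which omits $\mu_j$ and $\sigma_j^2$ from $v_{a,j}$. Both terms occur in the inequality from which it is derived (their Appendix B), and (2) restores them. The correction is necessary. For a root $j$ with large $|\mu_j|$, the printed value gives $I_0>I_j$, and by Remark 1 a delay smaller than $\log\gamma/I_j$ is attainable. Also, $I_j$ is the KL divergence as they define it, without the stray $+1/2$ in their closed form.

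**Exploration.** Their displayed counting inequality for $\mathscr N$ cannot hold at $n=1$. We use the per-window condition that their text describes and their proofs require.

**Filtration.** We include $V^{t+1}$ in $\mathcal F_t$ so that random actions are predictable. Our bounds also hold if $\mathcal J$ is defined by conditioning on their $\sigma(U^s,V^s:s<\tau)$. The lower bound conditions only on $\{T\ge\tau\}$. The upper bound holds verbatim with $U^1,\ldots,U^t$ added to $\mathcal F_t$, and hence for any coarser conditioning.

**Estimates.** Their main text writes an unrestricted maximum likelihood estimate. Their appendix restricts it to a set that it treats as bounded, as we did in Section 5.1, although the displayed constraints bound only means and determinants. The next result, which the proof of Theorem 2 does not use, settles both literal readings.

**Proposition 2.** *Take the estimate to be $\phi$ when there are no data or the maximum is not attained.*

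1. *Theorem 2 remains true if the likelihood is maximized over the means $\nu$ and covariances $S$ with $\|\nu\|_2^2<M$ and $1/M<\det S<M$, where $M$ is large enough to admit the true parameters.*
2. *Theorem 2 fails for both Multi-AI and Max-AI if the likelihood is maximized without restriction.*

*Proof.* See Appendix D.

## 7. Conclusion

The causal model enters the optimality theorem through one fact: intervening on the origin of the changed edge is best, and it places all the information in one residual. The rest follows from a discounted change of measure and from consistency of sample moments. The argument is aimed at the first-order term and does not determine the best window length or exploration rate.

## Appendix A. Proof of Proposition 1

We drop the time index. The union of the pre- and post-change graphs is one of these two graphs, so it is acyclic. It contains $j\to k$, so $k\notin anc(j)\cup\{j\}$.

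Put $\varepsilon_l=(U_l-\mu_l)/\sigma_l$. Under any action $a$, the variable $X_j$ is therefore the same affine function of $(\varepsilon_l)_{l\ne k,a}$ before and after the change. After the change, (1) reads
$$Y_l=\varepsilon_l+\mathbb 1\{l=k\}\,\Delta X_j/\sigma_k,\qquad l\ne a.$$

If $a=k$, then $f_a=\phi$ and $I_a=0$. If $a\ne k$, the coordinates other than $k$ are independent standard normals, and given them $Y_k$ is $N(\Delta X_j/\sigma_k,1)$. So $f_a$ is a nondegenerate Gaussian density, and
$$I_a=\frac{\Delta^2v_{a,j}}{2\sigma_k^2}.$$
For $a=j$ the shift is the constant $\Delta c_j/\sigma_k$. Hence $I_j[B]=I_j=\Delta^2c_j^2/(2\sigma_k^2)$ for every $B\ni k$.

An action outside $anc(j)\cup\{j\}$ has $v_{a,j}=v_{0,j}$. So (2) gives $c_j^2\ge v_{a,j}+2\delta\sigma_k^2/\Delta^2$ for every $a\ne j$, and thus $I_a\le I_j-\delta$. Finally, $I_a[B]\le I_a$ because taking marginals does not increase KL divergence. ∎

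## Appendix B. Proof of Theorem 1

Assume that $\mathcal J=\mathcal J(\pi,T)$ is finite. Fix $\tau$ with $\mathbb P_\infty(T\ge\tau)>0$. This event lies in $\mathcal F_{\tau-1}$, so it has the same probability under $\mathbb P_\tau$. On it, define
$$N_\tau=T-\tau+1,\qquad L_\tau=\sum_{t=\tau}^T\log\frac{f_{a_t}}{\phi}(Y^t).$$
We have $\mathbb E_\tau[N_\tau\mid T\ge\tau]\le\mathcal J$. In particular, $T$ is finite $\mathbb P_\tau$-almost surely.

Given $\mathcal F_{t-1}$, the $t$th summand has mean $I_{a_t}\le I$ and uniformly bounded absolute mean. Since $\{T\ge t\}\in\mathcal F_{t-1}$, Fubini's theorem gives $\mathbb E_\tau[L_\tau\mid T\ge\tau]\le I\mathcal J$.

Change measure on each event $\{T=t\}$, and then apply Jensen's inequality given $T\ge\tau$:
$$\mathbb E_\infty\big[e^{-\epsilon N_\tau};\ \tau\le T<\infty\big]=\mathbb E_\tau\big[e^{-L_\tau-\epsilon N_\tau};\ T\ge\tau\big]\ge e^{-(I+\epsilon)\mathcal J}\,\mathbb P_\infty(T\ge\tau).$$
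This also holds trivially when $\mathbb P_\infty(T\ge\tau)=0$.

Now sum over $\tau\ge1$. On every path with $T<\infty$,
$$\sum_{\tau=1}^Te^{-\epsilon N_\tau}\le\sum_{n\ge1}e^{-\epsilon n}\le\frac1\epsilon.$$
Therefore $1/\epsilon\ge e^{-(I+\epsilon)\mathcal J}\,\mathbb E_\infty T\ge e^{-(I+\epsilon)\mathcal J}\gamma$, which is the first claim. For the second, take $\epsilon=1/\log\gamma$. ∎

## Appendix C. Proof of Lemmas 1–2 and Theorem 2

### C.1 Proof of Lemma 1

The action and the estimates at time $t$ are $\mathcal F_{t-1}$-measurable, so $\mathbb E_\infty[e^{\Lambda_t[B]}\mid\mathcal F_{t-1}]=1$. Hence $R_t=\sum_{B\in\mathcal P}e^{W_t[B]}$ satisfies
$$R_w=|\mathcal P|,\qquad \mathbb E_\infty[R_t\mid\mathcal F_{t-1}]\le R_{t-1}+|\mathcal P|.$$
For $n>w$, optional stopping at $T_b\wedge n$ gives
$$e^b\,\mathbb P_\infty(T_b\le n)\le\mathbb E_\infty R_{T_b\wedge n}\le|\mathcal P|\,\mathbb E_\infty T_b.$$
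If $\mathbb E_\infty T_b=\infty$ there is nothing to prove. Otherwise let $n\to\infty$. ∎

### C.2 Proof of Lemma 2

By (E1), $|\Lambda_t|$ is at most a constant times $1+\|Y^t\|_2^2$. Given $\mathcal F_{t-1}$, the vector $Y^t$ has one of $p+1$ fixed Gaussian laws. This proves (3). We prove (4) in two steps.

*Accurate moments give the right drift.* Let $t\notin\mathscr N$ and $\epsilon>0$. By the definition of $\Lambda_t$,
$$d_t=I_{a_t}[B_k]-D\big(f_{a_t}[B_k]\,\big\|\,\hat f_{t,a_t}[B_k]\big).$$
Gaussian KL divergence is continuous in the parameters. So by (E2) there is $r=r(\epsilon)>0$ such that, on the event
$$G=\{\|\hat\theta_t-\theta\|\le r\},$$
the last divergence is at most $\epsilon$ and $a_t$ maximizes the true score $\max_BI_a[B]$. By Proposition 1, such an action has $I_{a_t}[B_k]=I$. Thus $|d_t-I|\le\epsilon$ on $G$. By (3) and the Cauchy–Schwarz inequality,
$$\mathbb E_\tau\big[\,|d_t-I|\mid\mathcal F_{t-w-1}\big]\le\epsilon+(C+I)\,\mathbb P_\tau(G^c\mid\mathcal F_{t-w-1})^{1/2}.\tag{5}$$

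*The moments are accurate.* Fix an action $a$, and let $u_1<u_2<\cdots$ be the times from $t-w$ onward at which it is taken. Exploration makes this sequence infinite almost surely. Put $\xi_{a,i}=Y^{u_i}$.

The event $\{u_i=u\}$ lies in $\mathcal F_{u-1}$. On it, $\xi_{a,1},\ldots,\xi_{a,i-1}$ are determined by $\mathcal F_{u-1}$, and $Y^u$ has conditional density $f_a$. Summing over $u$ shows that, given $\mathcal F_{t-w-1}$, the $\xi_{a,i}$ are i.i.d. with density $f_a$.

Let $e_{a,n}$ be the error of the sample mean and covariance of $\xi_{a,1},\ldots,\xi_{a,n}$. Then
$$\beta_{a,m}=\mathbb P_\tau\Big(\sup_{n\ge m}e_{a,n}>r\ \Big|\ \mathcal F_{t-w-1}\Big)$$
depends only on $f_a$, $r$ and $m$. By the strong law, it tends to $0$ as $m\to\infty$.

The observations of action $a$ in the window form an initial segment of $(\xi_{a,i})$. The window contains at least $\lceil q^\eta\rceil-1$ exploration draws independent of $\mathcal F_{t-w-1}$. Hence, for every $m$,
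$$\mathbb P_\tau(G^c\mid\mathcal F_{t-w-1})\le\sum_{a\in\mathcal A}\beta_{a,m}+(p+1)\,\mathbb P\Big(\mathrm{Bin}\big(\lceil q^\eta\rceil-1,\tfrac1{p+1}\big)<m\Big).$$
The right side does not involve $\tau$, $t$ or $w$. Insert it in (5), and let $q\to\infty$, then $m\to\infty$, then $\epsilon\to0$. This proves (4). ∎

### C.3 Proof of Theorem 2

Fix $\epsilon>0$, and put $n=\lceil(1+\epsilon)b/I\rceil$ and $h=2w+n$. For $s\ge\tau-1$, let
$$S=\sum_{t=s+2w+1}^{s+h}\Lambda_t.$$
Lemma 2 applies to every term, and $\mathcal F_s\subset\mathcal F_{t-w-1}$. The martingale differences $\Lambda_t-d_t$ are orthogonal. At most $q(n/w+1)$ of the times lie in $\mathscr N$, and there (3) bounds the conditional mean of $|d_t-I|$ by $C+I$. Hence
$$\mathbb E_\tau\big[\,|S-nI|\mid\mathcal F_s\big]\le C\sqrt n+n\kappa_q+(C+I)\,q\Big(\frac nw+1\Big).$$
The right side is $o(b)$ and does not involve $s$ or $\tau$. Write it as $\rho\epsilon b$, so that $\rho\to0$.

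The recursion gives $W_{s+h}[B_k]\ge S$. So $T_b>s+h$ forces $S\le b\le nI-\epsilon b$, and Markov's inequality yields
$$\mathbb P_\tau(T_b>s+h\mid\mathcal F_s)\le\rho.$$
Applying this at $s=\tau-1,\ \tau-1+h,\ldots$ gives $\mathbb P_\tau(T_b-\tau+1>ih\mid\mathcal F_{\tau-1})\le\rho^i$ for all $i\ge0$. Therefore
$$\mathcal J(\pi^{\mathcal P},T_b)\le\frac h{1-\rho}=(1+\epsilon+o(1))\frac bI.$$

By Lemma 1 the method belongs to $\mathcal C_{e^b/p}$, so Theorem 1 gives $\mathcal J(\pi^{\mathcal P},T_b)\ge(1-o(1))b/I$. Since $\epsilon$ was arbitrary, $\mathcal J(\pi^{\mathcal P},T_b)\sim\log\gamma/I$.

The choice $b=\log(p\gamma)$ gives a member of $\mathcal C_\gamma$ with this delay. With Theorem 1, this shows $\inf_{\mathcal C_\gamma}\mathcal J\sim\log\gamma/I$. Finally, $I=I_j$ by Proposition 1. ∎

## Appendix D. Proof of Proposition 2

### D.1 Bounded Means and Determinants

The parameter set is open, so a maximizer is a stationary point of the likelihood and equals the sample moments. Property (E2) holds. Property (E1) was used only to prove (3), so it suffices to check (3).

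With $\xi_{a,i}$ as in Appendix C.2, let
$$Q=1+\max_a\sup_n\frac1n\sum_{i\le n}\|\xi_{a,i}\|_2^2.$$
Averages of i.i.d. variables $Z_i\ge0$ form a reverse martingale, so Doob's inequality gives $\|\sup_n\bar Z_n\|_{L^\alpha}\le\frac\alpha{\alpha-1}\|Z_1\|_{L^\alpha}$ for $\alpha>1$. Thus every moment of $Q$ given $\mathcal F_{t-w-1}$ is bounded by a constant.

An admissible sample covariance has trace at most $Q$ and determinant above $1/M$. Its eigenvalues, and those of its principal submatrices, therefore lie in $[1/(MQ^p),\,Q]$. So $|\Lambda_t|$ is at most a constant times $Q^p(1+\|Y^t\|_2^2)$, and the Cauchy–Schwarz inequality gives (3). ∎

### D.2 Unrestricted Estimates

Take $p=2$, $\mathbf A=0$, $\mu_l=0$, $\sigma_l=1$, $(k,j)=(2,1)$, $\Delta=1/4$ and $\tau=1$. Fix $3\le q<w$. Divide the times after $w$ into periods of length $w$, and let $\mathscr N$ consist of the first $q$ times of each period.

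We show that $\mathbb P_1(T_b>b^2)\to1$ as $b\to\infty$. This suffices: taking $w=q^2\to\infty$ and $b=\log\gamma\ge q^3$ large enough gives $\mathcal J\ge(\log\gamma)^2/2$.

*Short sums do not reach $b$.* The covariance of each $f_a$ has eigenvalues at most $(5/4)^2<2$, so $\int f_a[B]^2/\phi<\infty$. By the Cauchy–Schwarz inequality, $\mathbb E_1[e^{\Lambda_t[B]/2}\mid\mathcal F_{t-1}]\le K$ for a constant $K\ge1$. A given sum of at most $b^{3/4}$ consecutive increments thus exceeds $b$ with probability at most $K^{b^{3/4}}e^{-b/2}$.

*Large negative increments are frequent.* Fix $B\in\mathcal P$. Choose $a\in\{1,2\}$ with $|B\setminus\{a\}|=1$, and let $a'=3-a$. Consider three consecutive periods, and number the steps of the first two by $s=1,\ldots,2w$. For a small $\zeta$ and a large $L$, both depending only on $w$, require the following.

1. Each exploration step $s$ of the second period draws $a'$, and its observation is within $\zeta$ of $L+s$.
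2. At every other step $s\le2w$, the observed coordinates are within $\zeta$ of those of the point $(s,s^2)$.
3. The first three steps of the third period draw $a$. The first two observations lie in $[0,1]$ and within $b^{-1/2}$ of each other, and the third lies in $[2,3]$.

Given any earlier history, this event has probability at least $cb^{-1/2}$, where $c>0$ does not depend on $b$.

No two points $(s,s^2)$ share a coordinate, and no three are collinear. So for small $\zeta$, the scores of the actions other than $a'$ during the second period are bounded independently of $L$. After the exploration steps of that period, the sample mean for $a'$ is at least $L/w$, and its score is at least $L^2/(2w^2)$. For large $L$, the second period therefore uses only $a'$.

At the third step of the third period, the window then holds exactly two observations of action $a$. Their inverse sample variance is some $u\ge4b$, so for large $b$,
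$$\Lambda_t[B]\le\tfrac12(\log u-u+9)\le-b.$$

*Conclusion.* At the alarm, some $W_{T_b}[B]>b$ is the sum of the increments since that statistic was last nonpositive. None of these increments is at most $-b$, since such an increment would have made the statistic nonpositive. Splitting according to whether the sum has at most $b^{3/4}$ terms, a union bound gives, for large $b$,
$$\mathbb P_1(T_b\le b^2)\le2b^4K^{b^{3/4}}e^{-b/2}+2b^2\big(1-cb^{-1/2}\big)^{b^{3/4}/(4w)}\longrightarrow0.\qquad∎$$
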